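# NONLINEAR ERROR BOUNDS UNDER A DROP CONDITION, WITH AN EXACT CONVERSE FOR DEFINABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lower semicontinuous function on a Banach space gives an error bound for a closed set $C$ if its subgradients stay out of the ball of radius $\phi(\mathrm d(x,C))$, with $\phi$ nondecreasing. We show that they need only stay out of a thin drop inside this ball, pointing in the direction normal to $C$. The resulting bound is still the primitive of $\phi$. Any positive nondecreasing aperture of the drop suffices for a global bound, and one with integrable reciprocal suffices for a local bound. In $\mathbb R^n$, when $\phi$ is positive and the data are definable in an o-minimal structure, the local condition is also necessary, with the same $\phi$, at isolated and non-isolated minimizers alike. The ball condition has no such converse, even for polynomials. For definable data we also obtain an exact subdifferential formula for the growth modulus.

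**Key words:** *nonlinear error bounds, subdifferentials, definable functions, non-isolated minimizers, stationary sets, weak sharp minima*

**Mathematics Subject Classification:** *49J52, 90C31, 14P10*

## 1 Introduction

Throughout, $C$ is a nonempty closed subset of a Banach space $X$, $d(x):=\mathrm d(x,C)$, and $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. Given a nondecreasing function $\phi:(0,\infty)\to[0,\infty)$, we look for conditions on the subgradients of $f$ that yield

$$\Phi(d(x))\le f(x)-\inf f,\qquad\text{where }\ \Phi(t):=\int_0^t\phi(s)\,ds. \tag{1}$$

The usual assumption is the *ball condition*

$$\phi(d(x))\le\|v\|_*\quad\forall\,v\in\partial f(x). \tag{2}$$

R. Zhang [17, Theorem 2.1] proved that (2) on $\mathbb B(\bar x,2\varepsilon)$, with $\bar x\in C$, gives an error bound on $\mathbb B(\bar x,\varepsilon)$ with the function $\sup_{0<\lambda\le t}\lambda\phi(t-\lambda)$. (Monotonicity of $\phi$ is stated there on $[0,\varepsilon]$ and used on $[0,2\varepsilon]$.) The larger function $\Phi$ comes from the change-of-metric method of J.-N. Corvellec and V.V. Motreanu [4], which was localized by D. Azé and J.-N. Corvellec [1]. See also [10] for quadratic growth, and N.D. Cuong and A.Y. Kruger [5] for a unified account.

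Converse results require structure. They are known for convex functions [17] and for quadratic growth of $C^2$ functions [15]. For semialgebraic functions with a continuity property, they were proved at *isolated* minimizers by D. Drusvyatskiy and A.D. Ioffe [9] and T.-S. Pham [14]. Exact constants in the isolated subanalytic case appear in [18], and minimizers forming a group orbit are treated in [12]. Drusvyatskiy and Ioffe conjectured that isolatedness is not needed for quadratic growth [9, Remark 3.4], but Pham found a counterexample [14, Example 4.2]. There are characterizations for general functions, but they use nonlocal slopes or test only points where the bound fails [5], or they use minimizers of tilted problems at a strict minimizer [7].

Thus (2) asks for too much. We replace it by a weaker pointwise condition that takes the direction of a subgradient into account.

**Definition 1.1.** *A normal set at $x\notin C$ is a nonempty convex weak\* compact subset $W(x)$ of the dual unit ball $\mathbb B^*$ such that*

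$$d(x+h)\ge d(x)+\min_{w\in W(x)}\langle w,h\rangle-o(\|h\|). \tag{3}$$

If $C$ is convex, any single subgradient of $d$ at $x$ forms a normal set. In general, by Lebourg's mean value theorem [3], one may take the weak\* closed convex hull of the Clarke subgradients of $d$ on any small ball about $x$. In finite dimensions the Clarke subdifferential $\partial^\circ d(x)$ itself will do, by upper semicontinuity. We fix a normal set at each $x\notin C$.

**Definition 1.2.** *An aperture is a nondecreasing function $\tau:(0,\infty)\to(0,1]$. We put $T(t):=\int_0^t ds/\tau(s)$ and call $\tau$ a Dini aperture if $T$ is finite. The drop condition for $(\phi,\tau)$ holds at $x\notin C$ if*

$$\tau(d(x))\,\big[\phi(d(x))-\lambda\big]\le\|v-\lambda w\|_*\quad\forall\,v\in\partial f(x),\ \forall\,w\in W(x) \tag{4}$$

*for every $\lambda\ge0$. The cone condition holds at $x$ if (4) holds for every $\lambda\in\mathbb R$.*

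For $\tau\equiv1$ the drop condition is exactly (2): take $\lambda=0$ in one direction and use the triangle inequality in the other. In general it excludes, for each $w$, only the interior of the convex hull of the point $\phi w$ and the ball $\tau\phi\,\mathbb B^*$. Such a hull is called a drop [6]. As $\tau\to0$ it shrinks to the segment $[0,\phi w]$.

We write $\mathbb B(x,r)$ for the closed ball, with $\mathbb B(x,\infty)=X$, and $[s]_+:=\max\{s,0\}$. The infimum of the empty set is $+\infty$, and $\partial f(x)=\emptyset$ outside $\operatorname{dom}f$.

Section 2 proves that the drop condition gives (1), and tests the sharpness of this result. Section 3 proves the exact converse for definable data in $\mathbb R^n$. Section 4 applies it to stationary sets of locally Lipschitz definable functions. Section 5 treats the modulus of weak sharp minima, and Section 6 concludes.

## 2 Nonlinear Error Bounds under the Drop Condition

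In this section $\partial f:X\rightrightarrows X^*$ is any mapping with the following property.

**(P)** If $K\subset X^*$ is nonempty, convex and weak\* compact, and $z\in\operatorname{dom}f\setminus C$ is a local minimizer of $y\mapsto f(y)+\max_{k\in K}\langle k,y-z\rangle$, then $\inf\{\|v+k\|_*:v\in\partial f(z),\,k\in K\}=0$.

Property (P) follows from Fermat's rule and the sum rule with a continuous convex function, hence from the axioms of [17]. It holds for the Clarke subdifferential in any Banach space and for the limiting subdifferential in Asplund spaces.

The proof of our main theorem rests on Ekeland's principle. The idea of subtracting a function of the distance from $f$ is also used in [9, 10].

**Theorem 2.1.** *Let $\tau$ be an aperture.*

*(a) Let $x_0\in\operatorname{dom}f$, $0\le t_1\le t_0\le d(x_0)$ and $R\in(0,\infty]$ satisfy $\int_{t_1}^{t_0}ds/\tau(s)\le R$. If the drop condition holds at every $x\notin C$ with $\|x-x_0\|<R$ and $f(x)\le f(x_0)$, then*

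$$\Phi(t_0)-\Phi(t_1)\le f(x_0)-\inf\{f(x):\|x-x_0\|<R,\ d(x)\ge t_1\}. \tag{5}$$

*(b) Let $\bar x\in C$, $\varepsilon>0$ and $r:=\varepsilon+T(\varepsilon)$. If the drop condition holds on $\mathbb B(\bar x,r)\setminus C$, then*

$$\Phi(d(x))\le f(x)-\inf_{\mathbb B(\bar x,r)}f\quad\forall\,x\in\mathbb B(\bar x,\varepsilon). \tag{6}$$

*(c) If the drop condition holds on $X\setminus C$, then (1) holds on $X$.*

**Proof.** Part (b) is (a) with $t_1=0$, $t_0=d(x_0)$ and $R=T(\varepsilon)$. Part (c) is the same with $R=\infty$.

In (a) we may assume $t_1<t_0$. By increasing $t_1$ slightly and using the continuity of $\Phi$, we may also assume that $t_1>0$ and that the integral is less than $R$. Fix $\theta\in(0,1)$ and a partition $t_0=s_0>s_1>\dots>s_N=t_1$ so fine that

$$\sum_{i=1}^N\frac{s_{i-1}-s_i}{\tau(s_i)}<R. \tag{7}$$

We construct $x_1,\dots,x_N$ with

$$d(x_i)\ge s_i,\qquad\|x_i-x_{i-1}\|\le\frac{s_{i-1}-s_i}{\tau(s_i)},\qquad f(x_i)\le f(x_{i-1})-\theta\phi(s_i)(s_{i-1}-s_i). \tag{8}$$

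Then $x_N$ is admissible for the infimum in (5). Adding the last inequalities, refining the partition and letting $\theta\to1$ proves (5).

Suppose $x:=x_{i-1}$ has been found. Write $t:=s_{i-1}$, $t':=s_i$, $a:=\phi(t')$, $b:=\tau(t')$ and $c:=\theta a$. If $a=0$, take $x_i:=x$. Otherwise put

$$g(y):=\max\{t-d(y),\,b\|y-x\|\},\qquad E:=\{y:g(y)\le t-t'\}. \tag{9}$$

Then $g\ge0$ and $g(x)=0$. The closed set $E$ consists of the points that meet the first two requirements of (8). It is disjoint from $C$ and, by (7), lies in the open ball of radius $R$ about $x_0$.

Assume that $f>f(x)-c(t-t')$ on $E$, and let $\eta:=b(a-c)/4$. Ekeland's principle [11] gives $z\in E$ such that $f(z)+cg(z)\le f(x)$ and $z$ minimizes $f+cg+\eta\|\cdot-z\|$ over $E$. Hence $f(z)\le f(x_0)$ and $g(z)<t-t'$, so $z$ is interior to $E$. By (3),

$$g(z+h)\le g(z)+\max\Big\{\max_{w\in W(z)}\langle-w,h\rangle,\ b\|h\|\Big\}+o(\|h\|).$$

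Therefore (P) applies at $z$ with

$$K:=c\,\operatorname{conv}\big((-W(z))\cup b\,\mathbb B^*\big)+2\eta\,\mathbb B^*,$$

and some $v\in\partial f(z)$ is within distance $\eta$ of $-K$. So there are $w\in W(z)$ and $\lambda\in[0,c]$ with

$$\|v-\lambda w\|_*\le b(c-\lambda)+3\eta<b(a-\lambda)\le\tau(d(z))\big[\phi(d(z))-\lambda\big].$$

This violates (4). Hence some point of $E$ meets the third requirement of (8), and we take it as $x_i$. □

**Remarks.**

(a) For $\tau\equiv1$ we have $r=2\varepsilon$, and $\lambda\phi(t-\lambda)\le\Phi(t)$. So part (b) contains [17, Theorem 2.1].

(b) The mapping $x\mapsto\{v:\|v\|_*\ge|\nabla f|(x)\}$, where $|\nabla f|$ is the strong slope, also satisfies (P). So in Banach spaces the case $\tau\equiv1$ gives the integral estimate under a slope hypothesis, as in [1, 4].

(c) The aperture affects only the radius $r$ in (b), and it does not appear in the conclusion of (c).

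We next apply the theorem to an inequality $g(x)\le0$. Here $g$ is proper and lower semicontinuous, $C:=\{x:g(x)\le0\}$ is nonempty, and $\partial g$ satisfies (P).

**Corollary 2.2.** *Let $\bar x\in C$, $\mu>0$, $\kappa\ge0$, $\beta\in[0,1)$ and $\varepsilon>0$, with $r:=\varepsilon+\varepsilon^{1-\beta}/(1-\beta)\le1$. Suppose that*

$$d(x)^\beta\big[\mu\,d(x)^\kappa-\lambda\big]\le\|v-\lambda w\|_*$$

*for all $x\in\mathbb B(\bar x,r)\setminus C$, $v\in\partial g(x)$, $w\in W(x)$ and $\lambda\ge0$. Then*

$$\frac{\mu}{\kappa+1}\,d(x)^{\kappa+1}\le[g(x)]_+\quad\forall\,x\in\mathbb B(\bar x,\varepsilon).$$

**Proof.** The function $f:=[g]_+$ agrees with $g$ on the open set $X\setminus C$, so we may take $\partial f:=\partial g$ there. Apply Theorem 2.1(b) with $\phi(t)=\mu t^\kappa$ and $\tau(t)=\min\{1,t^\beta\}$. □

The following example shows that the drop condition can improve the order of an error bound.

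**Example 2.3.** On the Euclidean plane, for an integer $k\ge2$, let

$$f(\xi,y):=y^2\,(3y^2-8\xi^ky+6\xi^{2k})\ge0.$$

Then $f_y=12y(y-\xi^k)^2$ and $f_\xi=4k\xi^{k-1}y^2(3\xi^k-2y)$. The line $C:=\{y=0\}$ is both the set of minimizers and the stationary set. Put $t:=|y|$ and $w:=(0,\operatorname{sgn}y)$.

On the curve $y=\xi^k$ we have $\|\nabla f\|=4k\,t^{4-1/k}$. So every $\phi$ satisfying (2) near the origin has $\Phi(t)=O(t^{5-1/k})$.

Now let $\phi(t):=\frac43t^3$ and $z:=\xi^k/y$. Then $\phi(t)-|f_y|=\frac43t^3(3z-2)(4-3z)$, which is positive only for $\frac23<z<\frac43$. In that range,

$$|f_\xi|=4k\,(zt)^{1-1/k}t^3(3z-2)\ge k\,t^{1-1/k}\big[\phi(t)-|f_y|\big].$$

With $\tau(t):=\min\{\frac12,t^{1-1/k}\}$ we obtain, at every point off $C$ and for every $\lambda$,

$$\tau(t)[\phi(t)-\lambda]\le\tfrac12|f_\xi|+\tfrac12\big||f_y|-\lambda\big|\le\|\nabla f-\lambda w\|.$$

Theorem 2.1(c) gives $f\ge d^4/3$. Equality holds on the curve $3\xi^k=2y$, so both the order and the constant are exact.

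The estimate (5) and the radius in (6) cannot be improved in general.

**Proposition 2.4.** *Let $\phi$ and $\tau$ be continuous and positive, and let $0<R<\infty$. Give $\mathbb R^2$ the maximum norm, and let $C:=\{(\xi,y):y=0\}$ and $W(\xi,y):=\{(0,\operatorname{sgn}y)\}$. There is a lower semicontinuous $f$ with $\inf f=0$ whose Clarke subdifferential satisfies the drop condition wherever $\xi<R$ and $y\ne0$, and such that:*

*(a) equality holds in (5) for $x_0=(0,t_0)$, $t_0>0$, and the least admissible $t_1$;*

*(b) $f(\varepsilon,\varepsilon)<\Phi(\varepsilon)$ whenever $R<\varepsilon+T(\varepsilon)$;*

*(c) $f<\Phi(d)$ everywhere off $C$ if $\tau$ is not a Dini aperture.*

**Proof.** For $\xi<R$ and $y\ne0$, let $\sigma$ be the least number in $[0,|y|]$ with $\int_\sigma^{|y|}ds/\tau(s)\le R-\xi$, and set $f:=\Phi(|y|)-\Phi(\sigma)$. Set $f:=0$ elsewhere. Assertions (a)–(c) follow directly from this formula.

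By symmetry it suffices to check (4) for $\xi<R$ and $y>0$. There $f$ is locally Lipschitz, and off the curve $T(y)=R-\xi$ its gradient is

$$v=\big(-q,\ \phi(y)-q/\tau(y)\big),$$

where $q=\phi(\sigma)\tau(\sigma)$ if $\sigma>0$ and $q=0$ otherwise. Taking limits and convex combinations, every Clarke subgradient has this form with $q\ge0$. The dual norm is the $\ell^1$ norm and $\tau\le1$, so

$$\|v-\lambda w\|_*=q+\big|\phi(y)-\lambda-q/\tau(y)\big|\ge\tau(y)[\phi(y)-\lambda].\qquad\square$$

In finite dimensions, the cone condition allows us to replace $\inf f$ by a value of $f$ on $C$.

**Theorem 2.5.** *Let $X=\mathbb R^n$ be Euclidean, $\partial f$ the limiting or Clarke subdifferential, $W=\partial^\circ d$, and $\phi>0$. Let $x_0\in\operatorname{dom}f\setminus C$, $t_0:=d(x_0)$ and $T(t_0)<R$. Suppose the cone condition holds at every $x\notin C$ with $\|x-x_0\|<R$ and $f(x)\le f(x_0)$. Then there is $y\in C$ with*

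$$\|y-x_0\|\le T(t_0)\quad\text{and}\quad\Phi(t_0)\le f(x_0)-f(y).$$

**Proof.** Fix $t_1\in(0,t_0)$. We repeat the construction (8), now with $d(x_i)=s_i$. In the notation of (9), assume $d(x)=t$. For $M\ge c$ put

$$g_M(y):=c\,(t-d(y))+M\big[b\|y-x\|-t+d(y)\big]_+ .$$

Then $g_M\ge0$ and $g_M(x)=0$. Let $z_M$ minimize $f+g_M$ over the compact set $E$, so that $f(z_M)+g_M(z_M)\le f(x)$.

Suppose $g(z_M)<t-t'$. Then $z_M$ is a local minimizer of $f+g_M$, and $g_M$ is a convex piecewise linear function of the Lipschitz pair $(d,\|\cdot-x\|)$. Fermat's rule and the sum and chain rules for limiting subgradients [16, 10.1, 10.10, 10.49] give $v\in\partial f(z_M)$, $w\in W(z_M)$ and $s\in[0,1]$ such that, with $\lambda:=c-sM$,

$$\|v-\lambda w\|\le sMb=b(c-\lambda)<b(a-\lambda).$$

This violates the cone condition. Hence $g(z_M)=t-t'$.

Let $x_i$ be a cluster point of $z_M$ as $M\to\infty$. Since $f$ is bounded below on $E$, we have $b\|x_i-x\|\le t-d(x_i)$. Together with $g(x_i)=t-t'$, this gives $d(x_i)=t'$. Lower semicontinuity gives $f(x_i)\le f(x)-c(t-t')$, so (8) holds.

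Finally, let the mesh tend to $0$, $\theta\to1$ and $t_1\to0$. A cluster point of the resulting points $x_N$ is the required $y$. □

## 3 Error Bounds for Definable Functions

We now turn to necessity. In this section and the next, $X=\mathbb R^n$ is Euclidean, $\partial f$ is the limiting or the Clarke subdifferential, $W=\partial^\circ d$, and $\phi>0$. We assume that $f$, $C$ and $\phi$ are definable in one o-minimal structure on the real field, for instance that they are semialgebraic. We call this the *definable setting*. The graphs of $\partial f$ and $W$ are then definable too.

We use the following facts [8, Section 4].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function of one variable is $C^1$ and monotone on each of finitely many pieces. In a definable family, the number of pieces is uniformly bounded.
- A definable set-valued map has a definable selection on its domain.
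- A point in the closure of a definable set is the limit of a definable curve in that set.

By [2, Corollary 9], the domain of a lower semicontinuous definable function has a finite definable stratification with the following property: the function is $C^1$ on each stratum, and each Clarke subgradient projects onto its gradient along the stratum. Except at finitely many parameters, a definable curve is locally $C^1$ and lies in one stratum.

Apply this to $f$ and to $d$. For definable curves $x(s)\notin C$, $v(s)\in\partial f(x(s))$, $w(s)\in W(x(s))$ and $\lambda(s)\in\mathbb R$, we get, for all but finitely many $s$,

$$(f\circ x)'=\lambda\,(d\circ x)'+\langle u,x'\rangle,\qquad u:=v-\lambda w. \tag{10}$$

Given $\bar x$ and $\varepsilon>0$, let $Z$ be the definable set of all $(x,v,w,\lambda)$ with $x\in\mathbb B(\bar x,\varepsilon)\setminus C$, $v\in\partial f(x)$, $w\in W(x)$ and $\lambda\in\mathbb R$. We keep the notation $u=v-\lambda w$. We first prove a statement of Sard type.

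**Lemma 3.1.** *Let $\Lambda$ be the set of real numbers $\ell$ for which some sequence in $Z$ satisfies $d(x_k)\to0$, $u_k\to0$ and $f(x_k)\to\ell$. Then $\Lambda$ is finite.*

**Proof.** For $\eta,t>0$ let $A(\eta,t)$ be the set of values $f(x)$ over the elements of $Z$ with $d(x)=t$ and $\|u\|<\eta$. For $\ell\in A(\eta,t)$ select such an element with $f(x)=\ell$, definably in $(\eta,t,\ell)$.

There is $N$, independent of $(\eta,t)$, such that $A(\eta,t)$ splits into at most $N$ points and open intervals, and on each interval $\ell\mapsto x$ is $C^1$ with monotone coordinates. On such an interval (10) gives $1\le\eta\|x'\|$ except at finitely many points, and the curve has length at most $2n\varepsilon$. So each piece of $A(\eta,t)$ has diameter at most $2n\varepsilon\eta$.

If $\ell\in\Lambda$, the definable set $\{t>0:\mathrm d(\ell,A(\eta,t))<\eta\}$ accumulates at $0$, so it contains all small $t>0$. Hence, for every $\eta$, among any $N+1$ points of $\Lambda$ two are within $2\eta+2n\varepsilon\eta$ of each other. Letting $\eta\to0$ shows that $\Lambda$ has at most $N$ points. □

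The next proof borrows from K. Kurdyka [13] the idea of deriving integrability from the finite length of a nearly extremal curve. For $C=\{\bar x\}$, the points at which $v=\lambda w$ form the tangency variety used in [9, 14].

**Theorem 3.2.** *In the definable setting, let $\bar x\in C\cap\operatorname{dom}f$. The following are equivalent.*

*(i) $\Phi(d(x))\le f(x)-f(\bar x)$ for all $x$ near $\bar x$.*

*(ii) The point $\bar x$ is a local minimizer of $f$, and there are $\delta>0$ and a Dini aperture $\tau$ such that the drop condition for $(\phi,\tau)$ holds on*

$$V_\delta:=\{x\in\mathbb B(\bar x,\delta)\setminus C:\ f(x)\le f(\bar x)+\delta\}.$$

*(iii) The point $\bar x$ is a local minimizer of the restriction $f|_C$, and there are $\delta>0$ and a Dini aperture $\tau$ such that the cone condition for $(\phi,\tau)$ holds on $V_\delta$.*

*If $f$, $C$ and $\phi$ are semialgebraic, one may take $\tau(t)=\min\{1,t^\beta\}$ for some $\beta\in[0,1)$.*

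**Proof.** Assume (ii) or (iii). Shrink $\delta$ so that the minimality holds on $\mathbb B(\bar x,\delta)$. Choose $\varepsilon>0$ with $\varepsilon+T(\varepsilon)<\delta$ and $\Phi(\varepsilon)\le\delta$, and let $x_0\in\mathbb B(\bar x,\varepsilon)\setminus C$. If $f(x_0)>f(\bar x)+\delta$, the inequality in (i) is clear. Otherwise it follows from Theorem 2.1(a) or Theorem 2.5, respectively, with $R=\delta-\varepsilon$.

Conversely, let (i) hold on $\mathbb B(\bar x,\varepsilon)$, and normalize $f(\bar x)=0$. Then $\bar x$ is a local minimizer, so it suffices to establish the cone condition. By Lemma 3.1 choose $\delta_0>0$ with $\Lambda\cap(0,\delta_0]=\emptyset$. Define

$$\tau_0(t):=\min\left\{1,\ \inf\frac{\|u\|}{\phi(t)-\lambda}\right\}, \tag{11}$$

where the infimum is over the elements of $Z$ with $d(x)=t$, $f(x)\le\delta_0$ and $\lambda<\phi(t)$. This function is definable. We claim that, near $0$, it is positive and has integrable reciprocal.

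Suppose not. If $\tau_0$ vanishes near $0$, put $\rho(t):=t$. Otherwise $\tau_0$ is positive near $0$ and tends to $0$, and we put $\rho:=2\tau_0$. In both cases $\rho$ is positive and definable, and $1/\rho$ is not integrable at $0$. For small $t$ we can select definably an element admissible in (11) with

$$\|u(t)\|\le\rho(t)\,[\phi(t)-\lambda(t)]. \tag{12}$$

Let $F(t):=f(x(t))\in[0,\delta_0]$.

If $h\ge0$ is definable and integrable at $0$, then $\rho h\to0$. Indeed, the limit exists in $[0,\infty]$, and a positive limit would make $1/\rho$ integrable. This applies to $h=\phi$. It also applies to $h=\|x'\|$ and $h=|F'|$, since $F$ and the coordinates of $x$ are bounded and monotone near $0$.

In particular $\rho\|x'\|\le\frac12$ for small $t$. Since $d(x(t))=t$, (10) and (12) give

$$F'\le\lambda+\tfrac12(\phi-\lambda)=\phi-\tfrac12(\phi-\lambda)<\phi. \tag{13}$$

By (12) and (13), $\|u\|\le2\rho\,(\phi+|F'|)\to0$. Thus $F(0+)\in\Lambda\cap[0,\delta_0]$, which forces $F(0+)=0$. Integrating (13) now gives $f(x(t))<\Phi(t)=\Phi(d(x(t)))$, contrary to (i). This proves the claim.

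Choose $t^*>0$ such that $\tau_0$ is positive and monotone on $(0,t^*]$. If it is nondecreasing there, put $\tau(t):=\tau_0(\min\{t,t^*\})$. Otherwise put $\tau\equiv\tau_0(t^*)$. Then $\tau$ is a Dini aperture and $\tau\le\tau_0$ on $(0,t^*]$. Inequality (4) is trivial for $\lambda\ge\phi(d(x))$. So by (11) the cone condition holds on $V_\delta$ with $\delta:=\min\{\varepsilon,\delta_0,t^*\}$.

In the semialgebraic case $\tau_0(t)\sim c\,t^{\gamma}$ as $t\to0$, with $c>0$, and the claim gives $0\le\gamma<1$. Any $\beta\in(\gamma,1)$ works after shrinking $\delta$. □

**Remarks.**

(a) The same $\phi$ occurs in all three statements, so no constant is lost in either direction.

(b) By Example 2.3, one cannot require $\tau\equiv1$, even for a polynomial whose minimizers form a line.

(c) Definability cannot be omitted. The function $2x^2+\frac12x^2\sin(1/x)$ of [9] grows quadratically away from $C=\{0\}$, but its stationary points accumulate at $0$. So (4) fails there with $\lambda=0$.

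## 4 Error Bounds for Stationary Sets

Let $f$ be locally Lipschitz and definable, and take for $C$ the closed definable set

$$U:=\{x\in\mathbb R^n:0\in\partial f(x)\}.$$

The conjecture of [9] proposed to characterize quadratic growth away from $U$ by (2). The next result is a valid substitute. It does not assume that $\bar x$ is a minimizer, and its condition involves no values of $f$.

**Corollary 4.1.** *Let $f$ be locally Lipschitz and definable, let $\phi$ be positive and definable, and let $\bar x\in C=U$. Then*

$$\Phi(\mathrm d(x,U))\le f(x)-f(\bar x)\quad\text{for all $x$ near $\bar x$}$$

*if and only if, for some Dini aperture $\tau$, the cone condition for $(\phi,\tau)$ holds at all $x\notin U$ near $\bar x$.*

**Proof.** By [2, Corollary 9], $f(U)$ is finite. By continuity, $f$ is constant on $U$ near $\bar x$, and the restriction on $f(x)$ in $V_\delta$ is automatic near $\bar x$. Apply the equivalence of (i) and (iii) in Theorem 3.2. □

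**Corollary 4.2.** *Let $f$ be locally Lipschitz and semialgebraic, $\bar x\in C=U$ and $\alpha>0$. Then $f(x)\ge f(\bar x)+\frac\alpha2d(x)^2$ near $\bar x$ if and only if there is $\beta\in[0,1)$ such that*

$$d(x)^\beta\,[\alpha\,d(x)-\lambda]\le\|v-\lambda w\|$$

*for all $x\notin U$ near $\bar x$, $v\in\partial f(x)$, $w\in\partial^\circ d(x)$ and $\lambda\in\mathbb R$.*

**Proof.** Take $\phi(t)=\alpha t$ and use the last assertion of Theorem 3.2. □

## 5 The Modulus of Weak Sharp Minima

We return to the Banach space setting of Section 2, with $\phi>0$. Let $\bar x\in C\cap\operatorname{dom}f$ be a local minimizer of $f$, and define $V_\delta$ as in Theorem 3.2. When $C$ is the set of minimizers, the results below describe nonlinear weak sharp minima in the sense of [17].

**Definition 5.1.** *The weighted slope of $f$ at $x\notin C$ is*

$$m(x):=\inf\left\{\lambda+\frac{\|x-\bar x\|}{d(x)}\,\|v-\lambda w\|_*:\ \lambda\ge0,\ v\in\partial f(x),\ w\in W(x)\right\}.$$

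We always have $m(x)\ge\mathrm d(0,\partial f(x))$, with equality near $\bar x$ if $\bar x$ is isolated in $C$. The next theorem therefore extends the relations between growth and slope in [9, 14, 18] to non-isolated minimizers. Its second half adapts the curve argument for the Bochnak–Łojasiewicz inequality; see [14, Lemma 4.1].

**Theorem 5.2.** *Under the assumptions above,*

$$\liminf_{x\to\bar x,\ x\notin C}\frac{f(x)-f(\bar x)}{\Phi(d(x))}\ \ge\ \liminf_{\substack{x\to\bar x,\ x\notin C\\ f(x)\to f(\bar x)}}\frac{m(x)}{\phi(d(x))}. \tag{14}$$

*In the definable setting, equality holds.*

**Proof.** Normalize $f(\bar x)=0$ and call the right side $L$. If $L=0$, (14) is clear. Otherwise let $0<c'<c<L$, and choose $\delta>0$ such that $f\ge0$ on $\mathbb B(\bar x,\delta)$ and $m\ge c\,\phi(d)$ on $V_\delta$. For $r\le\delta$, the drop condition for $(c\phi,\min\{1,t/r\})$ then holds on $V_\delta\cap\mathbb B(\bar x,r)$.

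Fix $N$ and let $x_0\in V_\delta$ satisfy $\rho:=\|x_0-\bar x\|\le2^{-N}\delta$. Put $t_j:=(2/3)^jd(x_0)$. Suppose that $j<N$ and that $x_j\in V_\delta$ satisfies $\|x_j-\bar x\|\le2^j\rho$ and $d(x_j)\ge t_j$. With $r=2^{j+1}\rho$,

$$\int_{t_{j+1}}^{t_j}\frac rs\,ds=2^{j+1}\rho\log\tfrac32<2^j\rho.$$

So Theorem 2.1(a), applied at $x_j$ with $R=2^j\rho$, gives a point $x_{j+1}$ with

$$\|x_{j+1}-\bar x\|\le2^{j+1}\rho,\qquad d(x_{j+1})\ge t_{j+1},\qquad f(x_{j+1})\le f(x_j)-c'[\Phi(t_j)-\Phi(t_{j+1})].$$

Adding these inequalities and using the convexity of $\Phi$, we get

$$f(x_0)\ge c'\big(1-(2/3)^N\big)\Phi(d(x_0)).$$

Along points with $f(x_0)>\delta$, the quotient on the left of (14) tends to infinity. Letting $N\to\infty$ and $c'\to L$ proves (14).

Now assume the definable setting, and let $L<c<\infty$. By curve selection and definable choice there are definable curves $x(s)\notin C$, $v(s)\in\partial f(x(s))$, $w(s)\in W(x(s))$ and $\lambda(s)\ge0$, for small $s>0$, such that

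$$\|x(s)-\bar x\|=s,\qquad F(s):=f(x(s))\to0,\qquad\lambda+\frac sD\|u\|<c\,\phi(D).$$

Here $D(s):=d(x(s))\in(0,s]$ and $u=v-\lambda w$.

By l'Hôpital's rule, $x'(s)$ and the unit vector $(x(s)-\bar x)/s$ have the same limit, so $\|x'\|\to1$. The definable function $sD'/D$ also has a limit, possibly infinite, and this limit is at least $1$. Otherwise $D(s)/s^\gamma$ would be nonincreasing near $0$ for some $\gamma<1$, contradicting $0<D\le s$.

Hence, for any $\theta>1$ and all small $s$, we have $D'>0$ and $\|x'\|\le\theta sD'/D$. By (10),

$$F'\le\theta\Big(\lambda+\frac sD\|u\|\Big)D'\le\theta c\,\phi(D)D'.$$

Integrating gives $F\le\theta c\,\Phi(D)$. So the left side of (14) is at most $\theta c$. Let $\theta\to1$ and $c\to L$. □

If only the order of growth matters, the criterion takes a simpler form.

**Corollary 5.3.** *Let $p\ge1$. Suppose there are $\mu,\delta>0$ such that*

$$\mu\,d(x)^p\le\lambda\,d(x)+\|v-\lambda w\|_* \tag{15}$$

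*for all $x\in V_\delta$, $v\in\partial f(x)$, $w\in W(x)$ and $\lambda\ge0$. Then $f(x)-f(\bar x)\ge a\,d(x)^p$ near $\bar x$ for some $a>0$. The converse holds in the definable setting, provided $t^{p-1}$ is definable.*

**Proof.** We may assume that $\delta\le1$ and that $\bar x$ minimizes $f$ on $\mathbb B(\bar x,\delta)$. Then (15) is the drop condition for $\phi(t)=\mu t^{p-1}$ and $\tau(t)=\min\{1,t\}$. Theorem 2.1(a), with $R=\delta/2$, $t_0=d(x_0)$ and $t_1=e^{-R}t_0$, gives the bound with $a=\mu(1-e^{-pR})/p$.

Conversely, Theorem 3.2 gives the drop condition for $\phi(t)=pa\,t^{p-1}$ and a Dini aperture $\tau$. Since $t/\tau(t)\le T(t)\to0$, we have $\tau(t)\ge t$ for small $t$. So (15) holds with $\mu=pa$ after shrinking $\delta$. □

## 6 Conclusion

The ball in the classical subdifferential criterion can be replaced by a drop without weakening the error bound. This holds in every Banach space, globally for any aperture and locally for Dini apertures. For definable data in $\mathbb R^n$ with $\phi>0$, the local condition is equivalent to the error bound with the same growth function, and the growth modulus equals a limit of weighted slopes. Neither result requires the minimizer to be isolated. Our necessity proofs depend on finite dimension and definability, and we make no claim of necessity outside that setting.
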